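\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,array}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Calibration of soft quantum PCA\\without concentration machinery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
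\maketitle

\begin{abstract}
Soft principal component analysis (PCA) scores quantum data with a
Fermi--Dirac filter. Yuan, Minervini, Wilde, and Liu showed that the optimal
filters for all ranks correspond to quantiles of the output of one circuit.
In dimension $d$, they are calibrated to trace accuracy $\eta$, with failure
probability $\delta_{\rm fail}$, by
$\frac{d^2}{2\eta^2}\log\frac{2}{\delta_{\rm fail}}$ samples. The difficult
part of this theorem is the sharp Dvoretzky--Kiefer--Wolfowitz--Massart
inequality, which their proof quotes.

We give a short proof of the whole theorem, that inequality included, with the
same constants. The probabilistic step says that disjoint subsets of the cube
$[-a,1]^S$ have total volume at most $(1+a)^S$. The sharp constant comes from
an explicit value of $a$, read off from a tangent line to $z/(e^z-1)$. The
argument grows out of Reeve's martingale proof of the inequality, but it needs
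no martingale, maximal inequality, or minimax argument. Optimality of the filter
is obtained without matrix derivatives or duality.
\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis (PCA) describes a data set by the leading
eigenspaces of its covariance operator $C$~\cite{Jolliffe}. The original quantum
algorithm for it resolves these eigenspaces by phase estimation~\cite{Lloyd}.
When only the weight of a test state in the leading eigenspaces matters, one can
look for a two-outcome measurement that reports this weight. Regularizing the
search by the Fermi--Dirac entropy~\cite{Lindsey,LiuWilde} makes the best such
measurement a logistic function of $C$.

Yuan, Minervini, Wilde, and Liu~\cite{YMWL} showed that these soft filters need
no training. One circuit produces a real outcome $q$, and the optimal filter of
trace $k$ accepts when $q$ exceeds the $(1-k/d)$-quantile of the outcomes for a
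maximally mixed probe. Their main result~\cite[Theorem~4.4]{YMWL} states this
and bounds the number of samples needed to calibrate every $k$ at once. Its
proof has three inputs: (i) the solution of the regularized problem, found with
Fr\'echet derivatives and a dual function; (ii) the outcome distribution of the
circuit; (iii) the Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM)
inequality~\cite{DKW,Massart}.

Nearly all of the difficulty lies in (iii). It cannot be bypassed, since the
calibration theorem implies the two-sided DKWM inequality with its sharp
constant (Remark~\ref{rem:converse}). Massart's proof of that inequality is long.
Reeve~\cite{Reeve} found a much shorter one, which applies Doob's inequality to
a family of reverse martingales and selects a member of the family by
constructing a saddle point. Le Boudec~\cite{LeBoudec} has since given a less
technical proof.

Here we keep Reeve's weights and replace both steps of his argument. The maximal
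inequality becomes a comparison of volumes: extending the sample interval from
$[0,1]$ to $[-a,1]$ multiplies the volume of each piece of the failure event by
an explicit factor. The saddle point is replaced by a formula for $a$, which
makes all these factors large enough at once. This is the main simplification.
The resulting proof of the calibration theorem uses only the spectral theorem,
one-variable calculus, and volumes of product sets.

Sec.~\ref{sec:soft} solves the soft PCA problem. Sec.~\ref{sec:volume} proves
the DKWM inequality, and can be read on its own. Sec.~\ref{sec:quantum} computes
the output of the circuit and proves the calibration theorem.
Sec.~\ref{sec:comparison} compares the argument with earlier ones and records
what is borrowed, and Sec.~\ref{sec:discussion} discusses its scope.

\section{Soft PCA as Scalar Optimization}
\label{sec:soft}

Throughout, $d\ge2$, $T>0$, and $C=\sum_{j=1}^d\lambda_j\ketbra{u_j}$ is a
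Hermitian operator on $\mathbb C^d$ with orthonormal eigenbasis $(u_j)$. No
eigengap is assumed. Logarithms are natural.

\begin{definition}[Soft PCA and the Fermi--Dirac filter]
Let $h(x)\coloneqq-x\log x-(1-x)\log(1-x)$, with $h(0)=h(1)=0$. For
$k\in\{1,\dots,d-1\}$, the soft PCA problem is to maximize
\begin{equation}
\label{eq:problem}
J(M)\coloneqq\Tr(CM)+T\Tr h(M)
\qquad\text{subject to}\qquad 0\preceq M\preceq I,\quad \Tr M=k.
\end{equation}
For $\mu\in\R$, the Fermi--Dirac filter is
$M_{T,\mu}\coloneqq\bigl(I+e^{(\mu I-C)/T}\bigr)^{-1}$.
\end{definition}

The next proof uses the overlap argument familiar from Klein's
inequality~\cite{Klein}.

\begin{proposition}[The optimal filter]
\label{prop:optimizer}
The map $\mu\mapsto\Tr M_{T,\mu}$ is a continuous, strictly decreasing bijection
from $\R$ onto $(0,d)$. If $\mu_k^\star$ is the point where it equals $k$, then
$M_{T,k}^\star\coloneqq M_{T,\mu_k^\star}$ is the unique maximizer in
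Eq.~\eqref{eq:problem}.
\end{proposition}

\begin{proof}
Each eigenvalue $m_j=(1+e^{(\mu-\lambda_j)/T})^{-1}$ decreases strictly and
continuously from $1$ to $0$ as $\mu$ increases. This gives the first claim.

Take $\mu=\mu_k^\star$. The function $f_j(x)\coloneqq(\lambda_j-\mu)x+Th(x)$ is
strictly concave on $[0,1]$, and $f_j'(m_j)=0$ because
$h'(x)=\log\frac{1-x}{x}$. Let $M=\sum_i x_i\ketbra{v_i}$ be feasible, with
$(v_i)$ an orthonormal basis. The numbers $|\braket{v_i}{u_j}|^2$ sum to one
over either index, so
\begin{equation}
J(M)-\mu k=\sum_{i,j}|\braket{v_i}{u_j}|^2f_j(x_i)
\le\sum_j f_j(m_j)=J(M_{T,k}^\star)-\mu k .
\end{equation}
Equality forces $(x_i-m_j)\braket{v_i}{u_j}=0$ for all $i,j$. These numbers are
the matrix elements $\bra{v_i}(M-M_{T,k}^\star)\ket{u_j}$, so
$M=M_{T,k}^\star$.
\end{proof}

\section{Sampling Error and the Enlarged Cube}
\label{sec:volume}

We first choose how far to enlarge the unit cube, and then compare volumes.

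\subsection{Explicit choice of the enlargement}

\begin{proposition}[Tangent-line bound]
\label{prop:tangent}
For every $\eps>0$ there is an $a>0$ such that
\begin{equation}
\label{eq:scalar}
\Bigl(1+\frac at\Bigr)^{t+\eps}\ge(1+a)\,e^{2\eps^2}
\qquad\text{for all }t>0 .
\end{equation}
\end{proposition}

\begin{proof}
The function $b(z)\coloneqq z/(e^z-1)=\frac z2\coth\frac z2-\frac z2$ is
decreasing and convex on $(0,\infty)$. Indeed, $e^{-z}>1-z$ and
$\tanh\frac z2<\frac z2$ give
\begin{equation}
b'(z)=\frac{e^z(1-z)-1}{(e^z-1)^2}<0,
\qquad
b''(z)=\frac{\frac z2\coth\frac z2-1}{2\sinh^2\frac z2}>0 .
\end{equation}
Set
\begin{equation}
\label{eq:choice}
r\coloneqq4\eps,\qquad a\coloneqq-\frac{\eps}{b'(r)},\qquad
c\coloneqq\frac{a}{e^r-1}.
\end{equation}
Given $t>0$, let $z=\log(1+a/t)$, so that $tz=a\,b(z)$. Since $b$ lies above its
tangent at $r$,
\begin{equation}
\label{eq:tangent}
(t+\eps)z=a\,b(z)+\eps z\ \ge\ a\,b(r)+\eps r=cr+4\eps^2 .
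\end{equation}
We finish with the calculation behind Hoeffding's lemma~\cite{Hoeffding}. On
$x\ge0$, the function $L(x)\coloneqq\log\bigl(1+c(e^x-1)\bigr)$ satisfies
$L(0)=0$, $L'(0)=c$, and $L''=L'(1-L')\le\frac14$. Hence
\begin{equation}
\label{eq:taylor}
\log(1+a)=L(r)\le cr+\frac{r^2}{8}=cr+2\eps^2 .
\end{equation}
Subtract Eq.~\eqref{eq:taylor} from Eq.~\eqref{eq:tangent} and exponentiate.
\end{proof}

\subsection{Volume comparison}

For a real vector $x$, write $x_{(1)}\le x_{(2)}\le\cdots$ for its sorted
coordinates.

\begin{proposition}[DKWM inequality]
\label{prop:dkwm}
Let $X$ be uniform on $[0,1]^S$, and let
$G(t)\coloneqq\frac1S\#\{s:X_s\le t\}$. For every $\eps>0$,
\begin{equation}
\label{eq:dkwm}
\Pr\Bigl(\,\sup_{0\le t\le1}|G(t)-t|>\eps\Bigr)\le2e^{-2S\eps^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ be the event that $G(t)>t+\eps$ for some $t\in[0,1]$. If instead
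$G(t)<t-\eps$, then $E$ occurs, at $1-t$, for the reflected sample $(1-X_s)_s$,
which is also uniform. So it suffices to prove $\Pr(E)\le e^{-2S\eps^2}$.

Put $t_i\coloneqq i/S-\eps$ for $i=1,\dots,S$. For the indices with $t_i>0$,
define the disjoint sets
\begin{equation}
A_i\coloneqq\{x\in\R^S:\ x_{(i)}\le t_i,\ \text{and } x_{(j)}>t_j
\text{ for all }j>i\}.
\end{equation}
They cover $E$. Indeed, if $G(t)>t+\eps$, then $j=SG(t)$ satisfies
$0\le X_{(j)}\le t<t_j$, and $X\in A_i$ for the last index $i\ge j$ with
$X_{(i)}\le t_i$.

A point lies in $A_i$ exactly when $i$ of its coordinates are at most $t_i$ and
the other $S-i$, once sorted, exceed $t_{i+1},\dots,t_S$ respectively. Inside a
cube $[-a,1]^S$ with $a\ge0$, the first group ranges freely over $[-a,t_i]$.
The second group lies in $(t_i,1]$ and is unaffected by $a$. Therefore
\begin{equation}
\vol\bigl(A_i\cap[-a,1]^S\bigr)=\binom Si(t_i+a)^i\,V_i ,
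\end{equation}
where $V_i$, the volume available to the second group, does not depend on $a$
(and $V_S=1$). At $a=0$ the left side is $\Pr(X\in A_i)$. Since the $A_i$ are
disjoint,
\begin{equation}
\label{eq:volume}
\sum_{i:\,t_i>0}\Bigl(1+\frac a{t_i}\Bigr)^{i}\Pr(X\in A_i)
=\sum_{i:\,t_i>0}\vol\bigl(A_i\cap[-a,1]^S\bigr)\le(1+a)^S .
\end{equation}
Now take $a$ from Proposition~\ref{prop:tangent}. As $i=S(t_i+\eps)$, every
weight $(1+a/t_i)^i$ is at least $(1+a)^Se^{2S\eps^2}$. Thus
$\Pr(E)\le\sum_i\Pr(X\in A_i)\le e^{-2S\eps^2}$.
\end{proof}

\section{Quantum Calibration of the Fermi--Dirac Filter}
\label{sec:quantum}

\subsection{The fixed thermal measurement}

The circuit of~\cite{YMWL}, taken with zero control displacement as in their
theorem, is the following. Write $T=T_1T_2$ with $T_1,T_2>0$. A control qumode,
with $[\hat q,\hat p]=i$, starts with position wavefunction $\sqrt g$, where
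\begin{equation}
\label{eq:logistic}
g(q)\coloneqq\frac{e^{-q/T_1}}{T_1(1+e^{-q/T_1})^2},
\qquad\text{so that}\qquad
\int_x^\infty g(q)\,dq=\frac1{1+e^{x/T_1}} .
\end{equation}
One applies $U_C\coloneqq e^{-i\hat p\otimes C/T_2}$ to the control and a probe
state $\rho$ on $\mathbb C^d$, and measures the control position $q$. The next
calculation is that of~\cite[Proposition~4.3]{YMWL}, included for completeness.

\begin{proposition}[Effect of a threshold]
\label{prop:measurement}
For every state $\rho$ and every $\beta\in\R$,
\begin{equation}
\Pr(q>\beta\mid\rho)=\Tr(M_{T,\beta T_2}\,\rho).
\end{equation}
That is, the event $q>\beta$ has measurement effect
$\widetilde M_{T,\beta}=M_{T,\beta T_2}$.
\end{proposition}

\begin{proof}
By linearity we may take $\rho=\ketbra v$. Since $e^{-ix\hat p}$ translates
position by $x$, the joint wavefunction after $U_C$ is
$\sum_j\sqrt{g(q-\lambda_j/T_2)}\,\braket{u_j}{v}\ket{u_j}$. By
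Eq.~\eqref{eq:logistic}, the integral of its squared norm over $q>\beta$ is
\[
\sum_j\frac{|\braket{u_j}{v}|^2}{1+e^{(\beta T_2-\lambda_j)/T}}
=\bra vM_{T,\beta T_2}\ket v . \qedhere
\]
\end{proof}

\subsection{Calibration of all ranks by quantiles}

Let $F_C(\beta)\coloneqq\Pr(q\le\beta\mid I/d)$, and let $q_1,\dots,q_S$ be
independent outcomes with the probe $I/d$. The empirical distribution function,
thresholds, and filters of~\cite[Algorithm~1]{YMWL} are
\begin{equation}
\widehat F_S(\beta)\coloneqq\frac{\#\{s:q_s\le\beta\}}{S},\qquad
\widehat\beta_k\coloneqq\inf\Bigl\{\beta:\widehat F_S(\beta)\ge1-\frac kd\Bigr\},
\qquad
\widehat M_{T,k}^\star\coloneqq\widetilde M_{T,\widehat\beta_k}.
\end{equation}

\begin{theorem}[Training-free calibration {\cite[Theorem~4.4]{YMWL}}]
\label{thm:main}
Let $\eta>0$ and $\delta_{\rm fail}\in(0,1)$.
\begin{enumerate}[label=\roman*.]
\item For each $k\in\{1,\dots,d-1\}$, the threshold
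$\beta_k^\star\coloneqq\mu_k^\star/T_2$ is the unique solution of
$1-F_C(\beta)=k/d$, and $\widetilde M_{T,\beta_k^\star}$ is the unique soft PCA
optimizer $M_{T,k}^\star$. In particular, one circuit serves every $k$.
\item If $\sup_\beta|\widehat F_S(\beta)-F_C(\beta)|\le\eta/d$, then
\begin{equation}
\label{eq:accuracy}
\max_{1\le k\le d-1}\bigl|\Tr\widehat M_{T,k}^\star-k\bigr|\le\eta .
\end{equation}
\item The hypothesis of part ii, and hence Eq.~\eqref{eq:accuracy}, holds with
probability at least $1-\delta_{\rm fail}$ whenever
\begin{equation}
S\ge\frac{d^2}{2\eta^2}\log\frac2{\delta_{\rm fail}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:measurement} with $\rho=I/d$ gives
\begin{equation}
\label{eq:trace}
d\,\bigl(1-F_C(\beta)\bigr)=\Tr\widetilde M_{T,\beta}=\Tr M_{T,\beta T_2}.
\end{equation}
Together with Proposition~\ref{prop:optimizer}, this proves part i and shows
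that $F_C$ is a continuous increasing bijection from $\R$ onto $(0,1)$.

For part ii, the definition of $\widehat\beta_k$ and right continuity give
\begin{equation}
\lim_{\beta\uparrow\widehat\beta_k}\widehat F_S(\beta)
\le1-\frac kd\le\widehat F_S(\widehat\beta_k).
\end{equation}
As $F_C$ is continuous, both outer terms are within $\eta/d$ of
$F_C(\widehat\beta_k)$. So is the middle term, and Eq.~\eqref{eq:trace} turns
this into Eq.~\eqref{eq:accuracy}.

For part iii, the variables $X_s\coloneqq F_C(q_s)$ are independent and uniform,
and $\widehat F_S(\beta)=G(F_C(\beta))$. Proposition~\ref{prop:dkwm} with
$\eps=\eta/d$ bounds the failure probability by
$2e^{-2S\eta^2/d^2}\le\delta_{\rm fail}$.
\end{proof}

The proof is now complete. The following remark explains why
Sec.~\ref{sec:volume} could not have been replaced by a weaker estimate.

\begin{remark}[Calibration implies the DKWM inequality]
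\label{rem:converse}
With $\theta=1-k/d$ we have $F_C(\widehat\beta_k)=X_{(\lceil S\theta\rceil)}$.
Hence, for any $C$,
\begin{equation}
\frac1d\max_k\bigl|\Tr\widehat M_{T,k}^\star-k\bigr|
=\max_{\theta\in\{1/d,\dots,(d-1)/d\}}
\bigl|X_{(\lceil S\theta\rceil)}-\theta\bigr| .
\end{equation}
For a fixed sample $X$, as $d\to\infty$ the right side tends to
\begin{equation}
\max_{i}\max\Bigl\{\frac iS-X_{(i)},\ X_{(i)}-\frac{i-1}S\Bigr\}
=\sup_{0\le t\le1}|G(t)-t| .
\end{equation}
If $2e^{-2S\eps^2}<1$, take this number as $\delta_{\rm fail}$ and set
$\eta=\eps d$. The trace guarantee in part iii and Fatou's lemma then give
Eq.~\eqref{eq:dkwm}. Otherwise Eq.~\eqref{eq:dkwm} is trivial.
\end{remark}

\section{Comparison with Existing Proofs}
\label{sec:comparison}

By Remark~\ref{rem:converse}, a proof of the calibration theorem should be
measured together with the proof of the DKWM inequality on which it relies.
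Table~\ref{tab:comparison} does this for~\cite{YMWL} combined with~\cite{Reeve}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{3.2cm}
>{\raggedright\arraybackslash}p{6cm}>{\raggedright\arraybackslash}p{5cm}}
\hline
Step & Refs.~\cite{YMWL} and~\cite{Reeve} & This work\\
\hline
Optimal filter & Fr\'echet derivative and dual function
& Scalar concavity, averaged over overlaps\\
Circuit output & Translated logistic density & The same\\
All thresholds at once & Reverse martingale, Doob's inequality, limit over grids
& Additivity of volume, Eq.~\eqref{eq:volume}\\
Free parameter & Saddle point from two implicit functions and a fixed point
& The formula $a=-\eps/b'(4\eps)$\\
Exponent $2\eps^2$ & Inversion of binary relative entropy and a Pinsker-type bound
& Second-order Taylor bound, Eq.~\eqref{eq:taylor}\\
\hline
\end{tabular}
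\caption{Ingredients of a complete proof of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\paragraph{Fermi--Dirac measurements.}
The soft PCA problem, the circuit, and the identity Eq.~\eqref{eq:trace} come
from~\cite{YMWL}. A later paper by the same authors~\cite{QSPADE} treats more
general response functions and again quotes the sampling inequality. Liu and
Wilde~\cite{LiuWilde} prove optimality of Fermi--Dirac measurements in two ways,
one of which uses nonnegativity of a relative entropy.
Proposition~\ref{prop:optimizer} amounts to that route with Klein's argument
applied directly to the objective, and we claim no new idea for it.

\paragraph{The sampling inequality.}
Splitting the failure event according to an extreme crossing index is classical,
and underlies the exact formula of Smirnov~\cite{Smirnov} and of Birnbaum and
Tingey~\cite{BT}. Massart~\cite{Massart} reaches the sharp constant through
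delicate estimates of the exact crossing probabilities. In Sec.~\ref{sec:volume}
these probabilities are never computed, because the factors $V_i$ cancel.

Our direct source is Reeve~\cite{Reeve}. In our notation his martingale is
$(1+a)^{-S}(1+a/t)^{SG(t)}$, and Eq.~\eqref{eq:volume} is its optional stopping
inequality, derived geometrically. The inequality $\tanh y<y$ also appears, in
logarithmic form, in a concavity step of his Lemma~3. The technical part of his
paper is the saddle-point construction in that lemma and its supporting lemmas,
and this is what Proposition~\ref{prop:tangent} replaces. His longer argument
also yields local bounds on subintervals and a slightly better exponent, neither
of which Theorem~\ref{thm:main} requires.

Le Boudec~\cite{LeBoudec} gives the most recent simplification known to us. We
have not had access to its full text, so we cannot offer a step-by-step
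comparison with it or rule out some overlap.

\paragraph{What the present proof removes.}
For a single $t$, the usual Chernoff parameter $a=t(e^{4\eps}-1)$ satisfies
Eq.~\eqref{eq:scalar}. The obstacle is that one $a$ must serve every $t$, which
suggests exchanging a maximum and a minimum. Eq.~\eqref{eq:choice} makes the
exchange unnecessary: it selects $a$ so that the worst $t$, namely $t=c$, is the
one for which $a$ is the Chernoff parameter. No minimax or fixed-point theorem
is then needed. By Eq.~\eqref{eq:volume}, neither is a martingale, in continuous
or discrete time, nor any conditional expectation.

\section{Discussion and Outlook}
\label{sec:discussion}

The sharp sample bound for training-free calibration rests on one tangent line,
one Taylor estimate, and one comparison of volumes. The maximally mixed probe
serves only to turn probabilities into traces. For any probe $\rho$, the
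function $\beta\mapsto1-\Tr(\rho M_{T,\beta T_2})$ is again a continuous
increasing bijection onto $(0,1)$. The proofs of parts ii and iii therefore
calibrate all acceptance probabilities to accuracy $\eta$ once
$S\ge\frac1{2\eta^2}\log\frac2{\delta_{\rm fail}}$. For a nonzero covariance $C$
and $\rho=C/\Tr C$, this is the retained-variance guarantee of~\cite{YMWL}.

As in~\cite{YMWL}, the theorem concerns the ideal evolution $U_C$, and the cost
of simulating it is a separate matter. Eq.~\eqref{eq:volume} holds for every
$a\ge0$, and its proof uses only that the boundary points $t_i$ increase and lie
below $1$. Other boundaries may therefore give equally short proofs of
rank-dependent guarantees, for instance when only the leading few ranks are to
be calibrated.

\end{document}
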